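# How Negative Must a Model of a Factored Linear MDP Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based view of optimism with linear function approximation is built around the least-squares transition model. This model has negative entries. In dimension $d$ its rows can have $\ell_1$ norm $\sqrt d$, so its $H$-step trajectories can carry total absolute weight $d^{H/2}$. We ask how much of this weight a better estimator could remove. With unlimited computation, polynomially many samples bring it down to one. For polynomial-time learners we determine the answer under the learning-with-errors assumption. With $d^c$ samples and error $d^{-\gamma}$, the least possible weight has order $d^{\lceil H/p\rceil/2}$, where $p=\lfloor (c-1)/(2\gamma)\rfloor$, whenever the ratio inside the floor is not an integer. For $c<2$ the leading constant is exactly one. Accurate models that are linear in the features need order $d^{H/2}$ with any polynomial number of samples. For a single transition, their optimal weight is exactly the projection constant of the feature space, for every feature map.

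## 1 Introduction

Reinforcement learning algorithms are commonly divided into those that estimate a model of the environment and those that estimate value functions. Neu and Pike-Burke [1] showed that, for optimistic algorithms, the two descriptions are related by Lagrangian duality. In factored linear MDPs they interpret LSVI-UCB [2] and ELEANOR [3] as optimism over confidence sets around a least-squares reference model. Their *local* sets constrain each row of the model separately. Their *global* sets contain only models that are linear in the features.

Unlike its tabular counterpart, this reference model assigns negative weight to some transitions. It can still be used for Bellman backups. To simulate it, however, one must attach signed importance weights to trajectories, and these weights multiply along the horizon. We call their total absolute value the *mass* of the model. A true MDP has mass one. Is the large mass of least squares an accident of that estimator, or must every usable model have it?

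We show that the mass is a cost of computational efficiency, and we calculate it. For general models, least squares can be beaten: spare samples can be stored so that only one stage in every $p$ uses negative weights. Our main result shows that no polynomial-time method does better. For example, with $d^{1.9}$ samples and error $d^{-0.2}$, the optimal mass is $(1+o(1))\,d^{\lceil H/2\rceil/2}$. Accurate models that are linear in the features cannot make this saving. For such models we also find the exact one-step mass for each feature map.

The lower bounds rest on one reduction. It shows that an efficient learner, however it processes its data, must satisfy the same constraints as a linear smoother.

## 2 Background on Factored Linear MDPs

**Episodic MDPs.** We consider finite layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$ and two actions, so an episode has $H$ transitions. Each state has a known feature vector $\varphi(x)\in\mathbb R^d$. Let $\Phi_h$ be the feature matrix of layer $h$, and let $E_h$ be its column space. Asymptotic notation refers to $d\to\infty$ with $H$ and all exponents fixed.

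**Assumption 1 (Factored linear MDP).** Each transition matrix has the form $P_{h,a}=\Phi_hM_{h,a}$.

For linear rewards in $[0,1]$, the optimal value functions divided by $H+1$ belong to
$$\mathcal V_h=\{\max(f_1,f_2):\ f_1,f_2\in E_h,\ \ 0\le f_1,f_2\le 1\}.$$

**Designs and least squares.** A *design* is a distribution $\nu_h$ on $\mathcal S_h$ such that
$$\|f\|_\infty^2\le d\,\mathbb E_{\nu_h}[f^2]\qquad\text{for all }f\in E_h.\tag{1}$$
One always exists by the Kiefer–Wolfowitz theorem (see [4]). Given transitions $(x_k,y_k)$ for one stage and action, the unregularized reference model of [1] is
$$\widehat P(\cdot|x)=\sum_k w_k(x)\,\delta_{y_k},\qquad w_k(x)=\varphi(x)^{\mathsf T}\widehat\Sigma^{+}\varphi(x_k),\qquad \widehat\Sigma=\sum_k\varphi(x_k)\varphi(x_k)^{\mathsf T}.\tag{2}$$

**Signed models.** A *model* is a collection of real matrices $\widetilde P_{h,a}$. It is *factored* if their columns lie in $E_h$. Its path mass from $x_1$ under a policy $\pi$ is
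$$G^\pi(x_1)=\sum_{x_2,\dots,x_{H+1}}\ \prod_{h=1}^H\bigl|\widetilde P_h(x_{h+1}|x_h,\pi_h(x_h))\bigr|.$$
If a weighted random trajectory reproduces the signed path measure in expectation, its weight has second moment at least $G^\pi(x_1)^2$. Thus the path mass measures the overhead of Monte Carlo rollouts, as in quasiprobability simulation [5].

**Cryptographic tools.** We use Regev's learning-with-errors assumption [6] in the following standard form.

**Assumption 2 (LWE).** There are a power of two $q\le\mathrm{poly}(\lambda)$ and an efficiently samplable distribution $\chi$ on integers of absolute value below $q/4$ with the following property. Let $s,g_1,g_2,\ldots\in\mathbb Z_q^\lambda$ be uniform and let $e_k\sim\chi$, all independently. No polynomial-size circuit distinguishes the pairs $(g_k,\,e_k-\langle g_k,s\rangle \bmod q)$ from uniform pairs with non-negligible advantage.

This assumption implies one-way functions. Hence it gives stateless, *strongly unforgeable* signatures [7, Chapter 6]: a polynomial-size adversary with a signing oracle has negligible probability of producing a valid message–signature pair that the oracle did not return.

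## 3 Learning Signed Models

A learner receives circuits that recognize the layers and compute $\varphi$, together with the matrices $\Sigma_h=\mathbb E_{\nu_h}[\varphi\varphi^{\mathsf T}]$ of some designs. It may draw states from any $\nu_h$ and from any $P_h(\cdot|x,a)$. Each draw counts as one sample. Exploration therefore plays no part in the problem.

The learner represents its model by a sampler. Given $(h,x,a)$, the sampler returns a state $Y\in\mathcal S_{h+1}$ and a weight $W$, with $\widetilde P_h(y|x,a)=\mathbb E[W\,\mathbb I\{Y=y\}]$. The learner is *efficient* if its running time, the sampler's running time and $|W|$ are always at most some $T$ polynomial in $d$ and the input length. We disregard numerical rounding in our algorithms.

Let $\mathcal O_h$ be the set of states of layer $h$ that the learner has drawn. We define
$$\mathrm{risk}=\sup_{h,a,x,\;V\in\mathcal V_{h+1}}\mathbb E\max_{x'\in\mathcal O_h\cup\{x\}}\bigl|(\widetilde P_{h,a}-P_{h,a})V(x')\bigr|,\qquad \mathrm{mass}=\max_{x_1,\pi}\mathbb E\,G^\pi(x_1).$$
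So the model must be accurate at each fixed state and at the states it has seen. This asks less than accuracy at all states and value functions simultaneously. For $\gamma>0$ and $c>1+2\gamma$, a *$(c,\gamma)$-learner* is an efficient learner that uses at most $d^c$ samples and has risk at most $d^{-\gamma}$ on every instance with $d$ large enough.

Negative weights are not statistically necessary. The following baseline comes from a standard minimum-distance argument (Appendix A.1).

**Proposition 1.** *With unlimited training time and $O(n)$ samples, one can learn a nonnegative factored model, supported on $O(n)$ states, with mass $1$ and risk $O(d^{3/2}/\sqrt n)$.*

Signed models were studied as pseudo-MDPs by Yao et al. [8] and by Pires and Szepesvári [9], who assume norm bounds in order to obtain contractions. Cui and Yang [10] show that the plug-in model can be signed unless there are anchor states, and Zanette et al. [11] track how the $\ell_1$ norm of extrapolation weights compounds over stages. These works analyze particular estimators. The emulators of Golowich, Moitra and Rohatgi [12] are efficiently computable and approximately nonnegative, but reproduce a more restricted class of backups.

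The closest quantitative results concern error amplification. Du et al. [13] and Lattimore, Szepesvári and Weisz [4] use nearly orthogonal features to show that misspecification is amplified by about $\sqrt{d/\log n}$. The bound $\|w\|_1\le\sqrt d$ for least squares on a design underlies the upper bound in [4]. Wang, Foster and Kakade [14] prove amplification exponential in $H$ for offline learning under realizability alone. Those obstructions are statistical. They do not bound the mass in a well-specified factored MDP, where Proposition 1 applies.

On the computational side, learning a generative model that fools a class of tests is tied to learning the tests [15, 16]. Those results concern nonnegative models. We know of no earlier bound on how far from nonnegative an efficient model must be. We borrow two devices: signatures that force an algorithm to reuse its data [17], and the expression of lattice decryption through thresholds of one linear form [18].

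## 4 The Mass of General Models

We first allow each row to be chosen separately, as in the local confidence sets of [1]. Throughout,
$$p=\left\lfloor\frac{c-1}{2\gamma}\right\rfloor\ge1.$$

Least squares with error $d^{-\gamma}$ moves to one of about $d^{1+2\gamma}$ stored states. From each of these we can draw $d^{2\gamma}$ further transitions and use their empirical distribution, as in sparse sampling [19]. This makes the next stage nonnegative, but multiplies the number of stored states. After $p$ stages the budget is exhausted, and another least-squares step shrinks the stored set again. Appendix A.2 analyzes this procedure.

**Theorem 2.** *If $(c-1)/(2\gamma)$ is not an integer, there is a $(c,\gamma)$-learner with mass at most $(1+o(1))\,d^{\lceil H/p\rceil/2}$. For all $c>1+2\gamma$, there is a factored $(c,\gamma)$-learner with mass at most $(1+o(1))\,d^{H/2}$.*

Our main result is a matching lower bound. Put $K_c=1$ if $c<2$, and $K_c=2\lfloor c\rfloor$ otherwise.

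**Theorem 3.** *Under Assumption 2, every $(c,\gamma)$-learner has, for infinitely many $d$, an instance on which*
$$\mathrm{mass}\ \ge\ (1-o(1))\left(\sqrt d/K_c\right)^{\lceil H/p\rceil}.$$

*Proof sketch.* The full proof is in Appendix B. Each state carries a vector from a nearly orthogonal code. The next state contains a signed encryption of a bit whose mean is proportional to a hidden coordinate of that vector. Decryption is a linear combination of value functions, so the model must predict this mean.

The signatures force the model to put its weight on observed states. The encryption prevents the weights from exploiting the encrypted bits. Each row must therefore reconstruct its code vector from the sampled ones, and it must have small $\ell_2$ norm.

A row can achieve this using many samples of its own code vector. Otherwise it needs $\ell_1$ norm about $\sqrt d/K_c$. A counting argument shows that very few states can use the first option $p$ times in succession. An expensive row is too spread out to put much of its weight on those states, so the cost recurs every $p$ stages. ∎

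The confidence sets of [1] have width $\mathrm{poly}(d)/\sqrt n$, up to logarithms, after $n$ samples from a design. At this rate no saving is possible.

**Corollary 4.** *Under Assumption 2, suppose an efficient learner has risk at most $\mathrm{poly}(d,\log n)/\sqrt n$ from $n$ samples. For $n=d^c$ with $c$ a large enough constant, its worst-case mass is $\Omega(d^{H/2})$ for infinitely many $d$.*

Indeed, one may take $\gamma=c/2-k$ for a constant $k>1/2$, and then $p=1$ for large $c$. Table 1 summarizes these results and those of the next section.

| Models | Unlimited computation | Polynomial time |
|---|---|---|
| General | $1$ | $\Theta(d^{\lceil H/p\rceil/2})$ |
| Factored, $\gamma>1/4$ | $1$ | $\Theta(d^{H/2})$ |
| Factored, one step from given features $\Phi$ | $1$ | $\Lambda(\Phi)$ |

*Table 1. Optimal mass with $d^c$ samples and risk $d^{-\gamma}$. The middle column assumes $c>3+2\gamma$. The first row assumes that $(c-1)/(2\gamma)$ is not an integer.*

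**Arbitrary value functions.** The concentration bound in [1] applies to any fixed bounded function, and so does the proof of Theorem 2. Suppose that risk is defined using all functions into $[0,1]$. Then our lower bounds hold without Assumption 2 and regardless of running time, for models whose rows have $\ell_1$ norm at most $\mathrm{poly}(d)$. See Appendix B.6.

## 5 The Mass of Factored Models

We now require $\widetilde P_{h,a}=\Phi_h\widetilde M_{h,a}$, as in the global confidence sets of [1].

### 5.1 Growth with the horizon

The algorithm of Theorem 2 gives many stored states their own cheap rows. A matrix of rank $d$ cannot do this.

**Theorem 5.** *Under Assumption 2, if $\gamma>1/4$, every factored $(c,\gamma)$-learner has, for infinitely many $d$, an instance with mass at least $(1-o(1))(\sqrt d/K_c)^{H}$.*

The proof is in Appendix B.4. Thus more samples reduce the exponent of $d$ for general models, but not for factored ones.

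### 5.2 An exact formula for each feature map

Fix a first layer with a rational feature matrix $\Phi$ whose column space $E$ contains the constants, as Assumption 1 requires. Its *projection constant* is
$$\Lambda(\Phi)=\min\bigl\{\|\Pi\|_{\infty\to\infty}:\ \Pi\text{ is a linear projection of }\mathbb R^{\mathcal S_1}\text{ onto }E\bigr\}.$$
Consider the instances with $H=1$ that have this first layer and an arbitrary second layer. We pad $\Phi$ with zero columns to dimension $d$.

**Theorem 6.** *On these instances, some factored $(c,\gamma)$-learner has mass at most $\Lambda(\Phi)$. Under Assumption 2, every factored $(c,\gamma)$-learner for them has worst-case mass at least $\Lambda(\Phi)-o(1)$ for infinitely many $d$.*

The proof is in Appendix B.5.

**Examples.** If the features are the characters in a subset of the dual of a finite abelian group, averaging over translations shows that $\Lambda$ is the mean absolute value of their sum [20]. For affine functions on $\{\pm1\}^{k-1}$, this gives $3/2$ when $k=3$ and $(1+o(1))\sqrt{2k/\pi}$ for large $k$. For the $k$ lowest Fourier modes on a fine cyclic grid, it gives only $(4/\pi^2)\ln k+O(1)$.

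The value $\Lambda(\Phi)=1$ occurs exactly when there are $\operatorname{rank}\Phi$ *anchor states* whose features contain all the others in their convex hull. Indeed, a norm-one projection that fixes constants is an idempotent stochastic matrix. Its range is spanned by the absorption probabilities of its recurrent classes, and one state from each class gives the anchors. Conversely, the convex coefficients define a norm-one projection.

## 6 Conclusion

We have determined how much negative weight an efficiently learned model of a factored linear MDP needs. At the accuracy certified by the confidence sets of [1], the least-squares model has optimal mass up to a constant. At lower accuracy, general models improve in discrete steps, while factored models with $\gamma>1/4$ do not.

These are not regret lower bounds. They concern models that serve the whole value class, and they do not limit dynamic programming for a single reward. We leave open the leading constant for $c\ge2$ and the optimal mass of factored models for $\gamma\le1/4$.

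## References

[1] G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. NeurIPS, 2020.

[2] C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[3] A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

[4] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[5] H. Pashayan, J. Wallman and S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. Phys. Rev. Lett., 2015.

[6] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[7] O. Goldreich. *Foundations of Cryptography, Volume 2*. Cambridge, 2004.

[8] H. Yao, C. Szepesvári, B. Á. Pires and X. Zhang. Pseudo-MDPs and factored linear action models. ADPRL, 2014.

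[9] B. Á. Pires and C. Szepesvári. Policy error bounds for model-based reinforcement learning with factored linear models. COLT, 2016.

[10] Q. Cui and L. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? NeurIPS, 2020.

[11] A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Limiting extrapolation in linear approximate value iteration. NeurIPS, 2019.

[12] N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.

[13] S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[14] R. Wang, D. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.

[15] L. Hu, I. Livni-Navon and O. Reingold. Generative models of huge objects. arXiv:2302.12823.

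[16] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.

[17] C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[18] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

[19] M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[20] W. Rudin. Projections on invariant subspaces. Proc. AMS, 1962.

[21] F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

---

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

Fix a stage and an action, and draw $n$ pairs with $x\sim\nu$ and $y\sim P(\cdot|x)$. Consider the tests
$$(x,y)\mapsto\operatorname{sign}(f(x))\,V(y),\qquad f\in E_h,\ V\in\mathcal V_{h+1},$$
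with $\operatorname{sign}(0)=1$. Their subgraphs are a fixed Boolean combination of five halfspace conditions, so their pseudo-dimension is $O(d)$. By the standard VC bound, the expected uniform deviation of their empirical means is $O(\sqrt{d/n})$.

Choose the stochastic factored matrix $P'$ for which $\nu\otimes P'$ is closest to the empirical distribution on these tests. Since $P$ is a candidate and $(P'-P)V\in E_h$,
$$\mathbb E\sup_V\|(P'-P)V\|_{L^1(\nu)}=O(\sqrt{d/n}).$$
By (1), every $f\in E_h$ satisfies $\|f\|_\infty\le d\|f\|_{L^1(\nu)}$. So $P'$ has the required risk.

To obtain a small support, draw $y_1,\dots,y_n$ from $\bar P=\nu P'$ and give $y_i$ the weight $P'(y_i|x)/(n\bar P(y_i))$. These weights are linear in $\varphi(x)$, and the same inequality puts them in $[0,d/n]$. They estimate $P'V(x)$ without bias and with variance at most $d/n$. This adds at most $d\sqrt{d/n}$ to the expected supremum error. The draws are independent across stages, so the expected path mass is one. ∎

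### A.2 Proof of Theorem 2

Let $\tau=1/\log d$, $n_1=\lceil d^{2\gamma}\log^2d\rceil$ and $n_0=dn_1$. For $h=1,\dots,H$ in order, do the following.

1. Draw $n_0$ states from $\nu_h$, and one transition from each under each action. If $\widehat\Sigma\succeq(1-\tau)n_0\Sigma_h$, use the rows (2). Otherwise use zero rows.
2. If $h\not\equiv1\pmod p$, take every state returned by a transition query at stage $h-1$. For each action, draw $n_1$ new transitions from it and overwrite its row with their empirical distribution.

*Samples.* The total is $O(n_0n_1^{p-1})=O(d^{1+2\gamma p}\log^{2p}d)$. This is at most $d^c$ for large $d$, because $1+2\gamma p<c$.

*Mass.* Condition (1) says that $\varphi(x)$ lies in the range of $\Sigma_h$ and that $\varphi(x)^{\mathsf T}\Sigma_h^+\varphi(x)\le d$. When the test in step 1 passes, we therefore have
$$\sum_kw_k(x)\varphi(x_k)=\varphi(x),\qquad \|w(x)\|_2^2\le\frac1{(1-\tau)n_1},\qquad\|w(x)\|_1\le\sqrt{\frac d{1-\tau}}.$$
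At a stage $h\not\equiv1\pmod p$, every path of nonzero weight is at an overwritten row, whose norm is one. There are $\lceil H/p\rceil$ other stages. This gives the mass bound.

*Risk.* By the matrix Chernoff inequality, the test fails with probability at most $d\exp(-\tau^2n_1/2)=o(d^{-\gamma})$, and the error is then at most one. Otherwise, condition on $\mathcal O_h$ and on the states queried at stage $h$. These are fixed before any transition of that stage is drawn.

By Assumption 1, the error of each row on a fixed $V$ is a weighted sum of independent, bounded, centered variables. The squared weights sum to $O(1/n_1)$. Hoeffding's inequality bounds the expected maximum over $d^c+1$ rows by $O(\sqrt{\log d/n_1})=o(d^{-\gamma})$.

Omitting step 2 gives the factored learner. ∎

## B Proofs of the Lower Bounds

### B.1 The construction

Choose $0<\gamma'<\gamma$ with $c-1<2(p+1)\gamma'$, which is possible by the definition of $p$. For Theorem 5, also take $\gamma'>1/4$.

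For a security parameter $\lambda$, put $\ell=(\lambda+1)\log_2q$ and $L=\lambda q^2$. Let $m$ be the least power of four above $\lambda^\beta$, and set
$$d=m+\ell,\qquad n=d^c,\qquad\eta=d^{-\gamma'},\qquad\tau=1/\log d,\qquad\kappa=\sqrt m/K_c.$$
We take the constant $\beta$ so large that $\ell=o(m)$ and $L^2d^{-\gamma}=o(\eta)$.

**The code.** We need a set $\mathcal U\subset\{\pm1\}^m$ of polynomial size, with $u_1=1$ for all $u\in\mathcal U$, such that
$$n=o(|\mathcal U|),\qquad\mathbb E_{u\sim\mathcal U}[uu^{\mathsf T}]=I,\qquad|\langle u,u'\rangle|\le m/\kappa\quad\text{for }u\ne u'.\tag{3}$$

For $c<2$, take the $m^2/2$ words of the Kerdock code that begin with $+1$. Their pairwise inner products lie in $\{0,\pm\sqrt m\}$ [21, Chapter 15].

For $c\ge2$, take the vectors $((-1)^{\operatorname{Tr}Q(\xi)})_{\xi\in\mathbb F_m}$, where $Q(\xi)=\sum_{i=0}^{\lfloor c\rfloor}a_i\xi^{2i+1}$ and the coordinate $\xi=0$ comes first. There are $m^{\lfloor c\rfloor+1}$ of them. By the Carlitz–Uchiyama bound, their inner products are at most $2\lfloor c\rfloor\sqrt m$ in absolute value [21, Chapter 9].

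Both sets are invariant under multiplication by the additive characters of the index set. This gives the second condition in (3).

**Encryption.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. An encryption of $b\in\{\pm1\}$ under the key $s$ is the binary encoding $z\in\{\pm1\}^\ell$ of $(g,v)$, where $g$ is uniform, $e\sim\chi$ and
$$v=e-\langle g,s\rangle+\tfrac q2\,\mathbb I\{b=-1\}\bmod q.$$
The integer $N(z)=v+\langle g,s\rangle$ lies in $\{0,\dots,L\}$ and is an affine function of $z$. Since $|e|<q/4$, there is a function $F$ with values $\pm1$ such that $\mathrm{dec}=F\circ N$ always recovers $b$.

**States.** Generate a pair of signature keys. The first layer is $\mathcal U$, with features $(u,0)$. For $h\ge2$, a state is a triple $(u,z,\sigma)$, where $u\in\mathcal U$, $z\in\{\pm1\}^\ell$, and $\sigma$ is a valid signature of $(h,u,z)$. Its features are $(u,z)$. We write $u(x)$ for the code vector of a state $x$.

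Because $u_1=1$, the functions $V_i=\max(N/L,\,i/L)$ belong to $\mathcal V_h$ for $0\le i\le L$. Piecewise linear interpolation of $F$ gives
$$\mathrm{dec}=F(0)+\sum_{i=0}^{L-1}c_i\,(N-i)_+,\qquad|c_i|\le4.$$
Here $1=V_L$ and $(N-i)_+=LV_i-iV_L$. So $\mathrm{dec}$ is a linear combination of members of $\mathcal V_h$ whose coefficients have absolute sum at most $7L^2$.

**Transitions.** A *signal* is a function $f$ into $[-1,1]$ whose restriction to each layer lies in $E_h$. We require it to be computed by a polynomial-size circuit and not to depend on $s$.

In the *planted instance* with signal $f$, both actions at $x$ do the following:

1. Draw a sign $b$ with mean $f(x)$.
2. Draw a fresh uniform $u\in\mathcal U$ and an encryption $z$ of $b$.
3. Sign the result and move to that state.

The next-state distribution is affine in $f(x)$, so Assumption 1 holds.

The design $\nu_1$ is uniform. For $h\ge2$, the design uses the same procedure with an unbiased $b$. Except with negligible probability, $s$ has two odd entries. In that case the entries of $(g,v)$ are pairwise independent and uniform, so $\Sigma_h=I$ and (1) holds.

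In the *null instance*, every $z$ is uniform instead. This is also a factored linear MDP, and it has the same public description. We will show that the mass is large on the null instance.

### B.2 Efficient learners behave like linear smoothers

Fix a stage $h$. Let $y_1,y_2,\dots$ be the learner's draws that land in layer $h+1$; we call these the stage-$h$ samples. Let $x_k$ be the state queried to obtain $y_k$. For a design draw, put $x_k=\bot$, with $f(\bot)=0$ and $u(\bot)=0$.

Define $w_k(x)=\widetilde P_h(y_k|x,1)$, except that $w_k=0$ if $y_k$ repeats an earlier draw. Let $\mathcal T_h=\mathcal O_h$ for $h\ge2$, and let $\mathcal T_1=\{x^\circ\}$ for a start state $x^\circ$.

**Lemma 7.** *Suppose an efficient learner has risk at most $\epsilon$ on the planted instances with signal $f$. Run it on the null instance with random signature keys. Given the run, draw independent signs $b_k$ with means $f(x_k)$. Then*
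$$\mathbb E\max_{x\in\mathcal T_h}\Bigl|\sum_kw_k(x)b_k-f(x)\Bigr|\le7L^2\epsilon+\mathrm{negl}(\lambda).$$
*The bound is uniform over $x^\circ$ and over signals of a given polynomial circuit size.*

*Proof.* Call the maximum $Z$, and note that $Z\le T+1$.

First consider a planted instance with random keys, and let $b_k$ be the sign actually encrypted in $y_k$. Since $P_{h,1}\mathrm{dec}=f$,
$$Z\le\max_{x\in\mathcal T_h}\bigl|(\widetilde P_{h,1}-P_{h,1})\mathrm{dec}(x)\bigr|+\sum_{x\in\mathcal T_h}\ \sum_{y\notin\mathcal O_{h+1}}|\widetilde P_h(y|x,1)|.$$
The first term has expectation at most $7L^2\epsilon$, apart from a negligible contribution from exceptional keys $s$.

Each inner sum is at most $T$ times the probability that the sampler returns an unobserved state. Such a state is a forgery. A forger can choose $s$, simulate the learner using its signing oracle, and run the sampler at a random member of $\mathcal T_h$. So the second term has negligible expectation.

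Now build a distinguisher for Assumption 2. It generates the signature keys and answers each draw with a new challenge pair, shifted by $q/2$ when its chosen sign $b_k$ is $-1$. It records these signs. It then estimates the polynomially many weights appearing in $Z$ by running the sampler. This gives $Z$ to any desired inverse-polynomial accuracy. It clips its estimate to $[0,T+1]$ and accepts with probability equal to that value divided by $T+1$. None of these steps uses $s$.

With LWE pairs, this is the planted experiment. With uniform pairs, the run is that of the null instance and does not depend on the recorded signs. Given the run, those signs are therefore independent with means $f(x_k)$. Hence the two expectations of $Z$ differ negligibly.

Uniformity follows because a worst-case $f$ and $x^\circ$ can be built into the circuits. ∎

We next turn this into constraints on individual rows. Call sample $k$ an *own sample* of $x$ if $u(x_k)=u(x)$.

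**Lemma 8.** *Run a $(c,\gamma)$-learner on the null instance, and draw $x^\circ\in\mathcal U$ uniformly and independently. With probability $1-o(1)$, all of the following hold.*

*(a) For every $h\le H$ and $x\in\mathcal T_h$,*
$$\sum_{k\text{ own}}w_k(x)+\frac1\kappa\sum_{k\text{ not own}}|w_k(x)|\ge1-\eta,\qquad\|w(x)\|_2\le\eta.\tag{4}$$

*(b) The start state has no own samples.*

*(c) In each layer $h\ge2$, the drawn states are distinct, and each code vector occurs in at most $\log d$ of them.*

*Proof.* Apply Lemma 7 to the signal $f(x)=u_j(x)/2$, and average over $x^\circ$ and a uniform coordinate $j$. The null run does not depend on $j$. Given the run, define
$$\Delta(x)=\mathbb E_{j,b}\Bigl|\sum_kw_k(x)b_k-u_j(x)/2\Bigr|.$$
By Jensen's inequality, $\mathbb E\max_{x\in\mathcal T_h}\Delta(x)=o(\eta)$. By Markov's inequality, with probability $1-o(1)$ we have $\Delta(x)\le\eta/4$ for every $h$ and $x\in\mathcal T_h$.

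Multiply the expression inside the absolute value by $u_j(x)$ and take its mean. This gives
$$\Delta(x)\ge\frac12\Bigl|\sum_kw_k(x)\frac{\langle u(x),u(x_k)\rangle}m-1\Bigr|.$$
Together with (3), this proves the first inequality in (4).

For the second, fix $j$ and take independent copies $b_k'$ of the signs. In distribution, $b_k-b_k'=2\varepsilon_k\zeta_k$. Here the $\varepsilon_k$ are uniform signs, and the $\zeta_k$ are independent Bernoulli variables with means at least $3/8$. Symmetrization, Jensen's inequality and Khintchine's inequality give
$$\Delta(x)\ge\mathbb E\Bigl|\sum_kw_k(x)\varepsilon_k\zeta_k\Bigr|\ge\frac3{8\sqrt2}\|w(x)\|_2\ge\frac14\|w(x)\|_2.$$

Part (b) fails with probability at most $n/|\mathcal U|=o(1)$.

For (c), the probability of a repeated $z$ is at most $n^22^{-\ell}$. The code vectors of the drawn states are independent and uniform. Since $n\le|\mathcal U|$, some vector occurs $t$ times with probability at most $|\mathcal U|/t!$. This is $o(1)$ for $t>\log d$. ∎

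We will use (4) through the Cauchy–Schwarz inequality: a row puts absolute weight at most $\eta\sqrt{|B|}$ on any set $B$ of observed states.

### B.3 Proof of Theorem 3

Work on the event of Lemma 8, with the policy that always plays action 1.

**Few states can postpone the cost.** For $2\le h\le H+1$, define sets $B_{h,i}\subseteq\mathcal O_h$ as follows. Let $B_{h,0}=\mathcal O_h$, and let $B_{H+1,i}=\emptyset$ for $i\ge1$. For $h\le H$, put $x\in B_{h,i+1}$ if at least $\tau^2/\eta^2$ own samples of $x$ land in $B_{h+1,i}$.

Different code vectors have disjoint sets of own samples. Hence at most $|B_{h+1,i}|\eta^2/\tau^2$ code vectors qualify for $B_{h,i+1}$. By Lemma 8(c) and induction on $i$,
$$|B_{h,i}|\le n(\eta^2\log^3d)^i.$$
The weight that a row puts on $B_{h+1,p}$ is therefore at most
$$\eta\sqrt{|B_{h+1,p}|}\le d^{c/2-(p+1)\gamma'}\log^{3p/2}d\le\tau\kappa\tag{5}$$
for large $d$, because the exponent of $d$ is below $1/2$.

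**One step.** Let $1\le i\le p$ and $x\in\mathcal O_h\setminus B_{h,i}$. Define two absolute weights in the row of $x$:

- $\omega$ is the weight on own samples landing outside $B_{h+1,i-1}$;
- $\omega'$ is the weight on other samples landing outside $B_{h+1,p}$.

Fewer than $\tau^2/\eta^2$ own samples land in $B_{h+1,i-1}$, so they carry weight at most $\tau$. Combining this with (4) and (5) gives
$$\omega+\omega'/\kappa\ge1-\eta-2\tau\ge1-3\tau.\tag{6}$$
If $i=1$, then $\omega=0$. The start state has no own samples, so it also satisfies (6) with $i=1$.

**Induction over the horizon.** Let $G_h(x)$ be the path mass from $x$ over the remaining $t=H+1-h$ transitions, counting only paths through observed states. We claim that, for $1\le i\le p$ and $x\in\mathcal O_h\setminus B_{h,i}$,
$$G_h(x)\ge(1-3\tau)^t\kappa^{e(t,i)},\qquad e(t,i)=1+\left\lfloor\frac{t-i}p\right\rfloor.$$
For $t=0$, both sides equal one. For $t\ge1$, the induction hypothesis gives
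$$G_h(x)\ge(1-3\tau)^{t-1}\left(\omega\,\kappa^{e(t-1,i-1)}+\omega'\kappa^{e(t-1,p)}\right),$$
where the first term is absent if $i=1$. Now $e(t-1,i-1)=e(t,i)$, and $e(t-1,p)=\lfloor(t-1)/p\rfloor\ge e(t,i)-1$. So (6) proves the claim.

The same step applies to the start state, and $e(H,1)=\lceil H/p\rceil$. Thus its path mass is at least $(1-3\tau)^H\kappa^{\lceil H/p\rceil}$ with probability $1-o(1)$.

Some choice of signature keys and start state attains at least the resulting expectation. Since $m=(1-o(1))d$, the theorem follows. ∎

### B.4 Proof of Theorem 5

Work again on the event of Lemma 8. For $h\le H$, call $x\in\mathcal T_h$ *light* if $\|w(x)\|_1\le(1-2\tau)\kappa$. No state of the last layer is called light. By (4), a light state satisfies
$$\sum_{k\text{ own}}w_k(x)\ge2\tau-\eta\ge\tau.$$
In particular, the start state is not light.

Fix a layer. Choose light states $x^1,\dots,x^J$, one for each code vector carried by a light state, and form the matrix
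$$Q_{ii'}=\sum_{k:\,u(x_k)=u(x^{i'})}w_k(x^i).$$
Each $w_k$ is linear in the features, so $Q$ has rank at most $d$. Its absolute row sums are at most $\kappa$, so its eigenvalues have modulus at most $\kappa$. Therefore
$$J\tau\le\operatorname{tr}Q\le d\kappa.$$
By Lemma 8(c), the layer contains at most $d\kappa\log^2d$ light states.

Any row from the preceding layer gives these states weight at most
$$\eta\sqrt{d\kappa}\,\log d\le d^{3/4-\gamma'}\log d\le\tau\kappa,$$
since $\gamma'>1/4$. So each non-light state sends weight at least $(1-3\tau)\kappa$ to non-light observed states. The path mass from the start state is at least $((1-3\tau)\kappa)^H$, and we conclude as in Appendix B.3. ∎

### B.5 Proof of Theorem 6

*Upper bound.* Find a projection $\Pi$ of norm $\Lambda(\Phi)$ by linear programming. For each action, form the empirical transition matrix $\bar P$ from $n_1=\lceil d^{2\gamma}\log^2d\rceil$ samples at every state of the fixed first layer. Output $\Pi\bar P$.

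This model is factored and has mass at most $\Lambda(\Phi)$. Since $\Pi P=P$, its error on $V$ is $\Pi(\bar P-P)V$. The expected supremum of this error is $O(n_1^{-1/2})=o(d^{-\gamma})$.

*Lower bound.* Use the construction of Appendix B.1 with $H=1$ and the given first layer. The uniform distribution on that layer is a design once $d\ge|\mathcal S_1|$, and the proof of Lemma 7 is unchanged. On the null instance with random signature keys, define
$$Q(x,x')=\mathbb E\sum_{k:\,x_k=x'}w_k(x).$$
The model is factored, so the range of $Q$ lies in $E$. Also,
$$\|Q\|_{\infty\to\infty}\le\max_x\mathbb E\|w(x)\|_1.$$

Fix a rational basis of $E$ consisting of functions bounded by one, and apply Lemma 7 with each basis function $f$ as the signal. The null instance, and hence $Q$, is the same for all of them. Jensen's inequality gives $\|Qf-f\|_\infty=o(1)$. Since the basis is fixed, $Q|_E$ converges to the identity in operator norm.

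For large $d$, the map $(Q|_E)^{-1}Q$ is therefore a projection onto $E$. It follows that
$$\Lambda(\Phi)\le(1+o(1))\max_x\mathbb E\|w(x)\|_1.$$
Fixing suitable signature keys completes the proof. ∎

### B.6 Arbitrary value functions

Suppose now that risk is measured on all functions into $[0,1]$, and that rows have $\ell_1$ norm at most $T=\mathrm{poly}(d)$. Computation is unrestricted. It suffices to replace Lemma 7, since the other arguments use no cryptography.

Take $d=m$ and $R=2^d$. In each state, replace $(z,\sigma)$ by a label in $\{1,\dots,R^2\}$ that does not affect the features. For each layer and code vector, independently choose disjoint random label sets $Z_+$ and $Z_-$ of size $R$. The planted instance encodes $b$ by a uniform label from $Z_b$. The null instance uses a uniform label from the whole range.

Let $\mathrm{dec}$ equal $\pm1$ on $Z_\pm$ and zero elsewhere. It is a difference of two admissible functions, so the model predicts it with expected maximum error at most $2\epsilon$.

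Given the run and the encoded signs, an unobserved state has $\mathrm{dec}\ne0$ with probability at most $2R/(R^2-n)$. So unobserved states contribute at most $2RT(n+1)/(R^2-n)$ in expectation, which is negligible.

In either experiment, a draw repeats an earlier state with probability at most $n/R$. Otherwise its label is uniform among the labels not yet seen with its code vector. The joint laws of the run and the signs in the two experiments are therefore within $O(n^2/R)$ in total variation. This proves Lemma 7 with $2\epsilon$ in place of $7L^2\epsilon$. ∎
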